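# How Far Can a Higher-Order Tensor Cell Forecast?

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order tensor RNNs were proposed on the grounds that long histories and polynomial interactions extend the range of a forecast. We determine by how much, for a tensor cell acting on lagged observations. Suppose that the long-term predictable part of a stationary ergodic series has $\mathcal N(L)$ distinguishable trajectories of length $L$. We prove that a cell of order $P$, with $L$ lags and a bounded number of hidden units, comes within any prescribed tolerance of the optimal long-term forecast at every horizon
$$T\ll L\,/\,\mathcal N(L)^{1/P}.$$
No smoothness, mixing or general position is assumed. We also prove a non-asymptotic bound for every bounded stationary series: the cell matches any oracle holding $I$ bits of information about the series, up to an excess risk of about $I/(P\log_2(L/T))$. For polynomially bounded weights, the horizon is optimal in the worst case up to logarithmic factors, and the leading constant in the excess risk is optimal.

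## 1. Introduction

How far into the future can a given model see? A forecaster has several resources. It can read a longer history, form higher-order interactions within that history, or add hidden units. Choosing among them requires knowing how each converts into forecast horizon.

Yu, Zheng, Anandkumar and Yue (2017) built their Higher-Order Tensor RNN (HOT-RNN) around the first two. Its cell applies an activation to polynomials of order $P$ in $L$ lagged states. They observed longer usable horizons than with first-order networks, and argued that higher order needs fewer hidden units. Their approximation theorem concerns a single transition function, however, and contains neither the horizon nor the number of lags.

We relate order, lags and horizon directly. Our contributions are the following.

- **A horizon law.** A cell of bounded width forecasts almost optimally whenever $\mathcal N(L)\ll(L/T)^P$ (Theorem 1). If $\mathcal N(L)=O(L^\alpha)$ and $P>\alpha$, it reaches every horizon $o(L^{1-\alpha/P})$.
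- **An oracle inequality.** For finite $L$ and $T$, we bound the risk by the rate and distortion of any description of the series (Theorem 2).
- **Matching lower bounds.** Both results are sharp. On some series where order $P$ needs a bounded number of units, order one needs nearly $(L/T)^{P-1}$ (Theorem 3).
- **A variance bound.** These risks can be attained by learning from one trajectory (Theorem 4).

## 2. Related Work

**Prediction theory.** The Kolmogorov–Szegő theorem gives the error of linear prediction. Some series are perfectly predictable but not linearly predictable; see Chandgotia and Weiss (2019). Masani and Wiener (1959) showed that polynomial predictors approach the optimum as degree and memory both tend to infinity, and Movahedifar and Dickhaus (2023) prove consistency in that regime. We fix the order and let the horizon grow with the memory.

The closest result to Theorem 2 is due to Sharan et al. (2018). If past and future share $I$ bits, they show that an unrestricted function of the last $I/\varepsilon$ observations predicts the next one almost optimally. Our count of trajectories is a mean-square form of slow entropy (Katok and Thouvenot, 1997; Ferenczi, 1997).

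**Recurrent and tensor networks.** Khrulkov et al. (2018) and Lizaire et al. (2026) compare the functions that different recurrent architectures represent. Capacity results show that networks can store roughly as many patterns as they have parameters (Cover, 1965; Baum, 1988). Chaudhry et al. (2023) study sequences stored through higher-order interactions. These capacity results need random patterns or general position, which the windows of a time series need not have. We use instead the fact that each target later becomes an input.

**Methods.** The proof of Theorem 1 combines a subsequence splitting in the style of Kadec and Pełczyński, a matrix version of Szegő's outer-function argument, and the sign sketch of Alon et al. (1999). The proof of Theorem 2 uses Holevo's bound much as Nayak (1999) does for random access codes. It is related to entropy bounds for $k$-wise independent variables (Gavinsky and Pudlák, 2015), with unpredictability in place of independence. Theorems 3 and 4 use standard covering arguments.

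## 3. Forecasting with Higher-Order Tensor Cells

**The forecasting problem.** Let $(x_t)_{t\in\mathbb Z}$, with values in $[-1,1]$, be one coordinate of a stationary multivariate process. Let $\mathcal F_t$ be the history of the whole process up to time $t$. A forecast of $x_0$ at horizon $T$ is an $\mathcal F_{-T}$-measurable variable $f$, and its *risk* is $\mathbb E(x_0-f)^2$. The Bayes risk $\mathcal B(T)$ is attained by $\mathbb E[x_0\mid\mathcal F_{-T}]$. As $T\to\infty$, this forecast converges in $L^2$ to $\mu_0$, where
$$\mu_t=\mathbb E[x_t\mid\mathcal T],\qquad \mathcal T=\bigcap_t\mathcal F_t .$$
We call $\mu$ the *trend*. It is the part of the series that remains predictable at all horizons.

**Counting trajectories.** Let $\mathcal N(L,\delta)$ be the least size of a codebook $\mathcal C\subset[-1,1]^L$ such that
$$\mathbb E\min_{c\in\mathcal C}\frac1L\sum_{t=1}^L(\mu_t-c_t)^2\le\delta^2 .$$
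Only the trend is counted. The remainder $x-\mu$ may have positive entropy and may depend on the trend.

### 3.1 The cell

Fix a nonconstant 1-Lipschitz activation $\phi:\mathbb R\to[-1,1]$, such as the sigmoid or tanh. Constants may depend on $\phi$. A *cell of order $P$ with $L$ lags and $H$ hidden units* forecasts $x_0$ at horizon $T$ by
$$f=\operatorname{clip}\Big(\sum_{h=1}^H c_h\,\phi\big(\langle\mathcal W_h,\mathbf s^{\otimes P}\rangle\big)\Big),\qquad \mathbf s=(1,x_{-T},\dots,x_{-T-L+1}).$$
Here clip is truncation to $[-1,1]$. The *weight size* is the largest entrywise $\ell_1$ norm among $c,\mathcal W_1,\dots,\mathcal W_H$.

This is the HOT-RNN cell with lagged observations in place of lagged hidden states. A sigmoid HOT-RNN reproduces it to any accuracy, with a delay of one step, if an extra unit copies the input in its linear range.

### 3.2 Tensor-train rank

The cells we construct read at most $L/T$ of their lags. Their weight tensors therefore have tensor-train rank at most $(L/T+1)^{\lfloor P/2\rfloor}$.

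## 4. Approximation Theorems for Long-Term Forecasts

**Theorem 1 (Horizon law).** *For every $P\ge1$ and $\varepsilon>0$ there are $H$ and $C$ with the following property. Let the process be stationary and ergodic, and let $(L,T)$ run through a sequence of pairs such that*
$$\mathcal N(L,\delta)=o\big((L/T)^P\big)\qquad\text{for every }\delta>0. \tag{1}$$
*Then, for all but finitely many pairs, there is a cell $f$ of order $P$ with $L$ lags, horizon $T$, $H$ hidden units and weight size at most $C(L/T)^{2P}$ such that*
$$\mathbb E(f-\mu_0)^2\le\varepsilon .$$
*If $x=\mu$, the process need not be ergodic and may vary with the pair.*

**Remarks.** When $T\to\infty$, the risk of $f$ is at most $\mathcal B(T)+\varepsilon+o(1)$. The cell thus competes with all forecasters that see the infinite past of every coordinate. Its width does not depend on the process, on $L$ or on $T$.

*Proof sketch.* The full proof is in Appendix A.3. Sample the series about every $T$ steps, and group the samples into windows of $n\asymp L/T$ values. The tensor product of $j$ trend windows splits into two parts. One lies in a subspace of dimension $o(n^j)$, and the other is spread out like white noise. Condition (1) makes the white part vanish at order $P$.

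Since the white part is present at order zero, there is an order at which it drops. Multiplying the white part at that order by the next window gives a nearly low-dimensional tensor. A causal linear filter predicts this tensor and removes the noise. Dividing by the white part then recovers the window. The division uses only inner products of vectors of bounded mean square, so a bounded number of random projections suffices.

Theorem 1 has no explicit rate. The next result holds at every finite size.

**Theorem 2 (Oracle inequality).** *For every $P\ge1$ and $\varepsilon>0$ there are $H$ and $C$ with the following property. Let $x$ be stationary and let $L=PnT$ with $n\ge2$ an integer. For any random variable $Z$, put*
$$I=I(x_1,\dots,x_L;Z)\ \text{(in bits)},\qquad D=\frac1L\sum_{t=1}^L\mathbb E\operatorname{Var}(x_t\mid Z).$$
*Then some cell $f$ of order $P$ with $L$ lags, horizon $T$, $H$ hidden units and weight size at most $C(L/T)^{2P}$ satisfies*
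$$\mathbb E(x_0-f)^2\le D+\frac{I/P+2}{\log_2 n}+\varepsilon. \tag{2}$$

**Remarks.** The oracle $Z$ may be a latent state or a code for the window chosen in hindsight. To match it within $2\varepsilon$, it suffices that
$$n\ge 2^{(I/P+2)/\varepsilon}.$$
The order therefore divides the information in the exponent.

One may also take $Z=(x_t)_{t\le0}$. For a univariate series this gives $D\le\mathcal B(L)$, and $I$ is the information that the past carries about the next $L$ values. If $I\le\alpha\log_2L$ and $T\asymp L^\tau$ with $\tau<1$, the risk is at most
$$\mathcal B(L)+\frac{\alpha}{P(1-\tau)}+\varepsilon+o(1).$$

*Proof sketch.* The full proof is in Appendix A.4. After random rounding to signs, the monomials of order $j$ define a density matrix. If the next window is hard to predict, Holevo's bound shows that raising the order by one adds about $\log_2n$ times the risk to its entropy. The entropy at order $P$ is at most about $I+PD\log_2n$.

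## 5. Lower Bound

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $L=nT$, $B\ge2$, $0<\varepsilon<1$, and let $M$ be an integer with*
$$M\ge C_0\,\varepsilon^{-2}H(n+2)^P\log(B/\varepsilon).$$
*Then there is a stationary ergodic series of signs with $x=\mu$ and*
$$\mathcal N(N,\delta)\le\lceil8/\delta^2\rceil M\qquad(N\ge T,\ \delta>0),$$
*on which every cell of order $P$ with $L$ lags, $H$ hidden units and weight size at most $B$ has risk at least $1-\varepsilon$ at horizon $T$.*

On this series the Bayes risk is zero, and the constant forecast $0$ has risk one.

*Proof.* Put $\gamma=\varepsilon/6$. Cells in $n+1$ variables have at most $H((n+2)^P+1)$ parameters. Moving $c$ and each $\mathcal W_h$ by $\gamma/(B+1)$ in $\ell_1$ moves the output by at most $\gamma$. These cells therefore have a uniform $\gamma$-net whose size has logarithm $O(H(n+2)^P\log(B/\varepsilon))$.

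Let $y_1,\dots,y_M$ be independent uniform signs. For each $f$ in the net, Azuma's inequality gives
$$\Pr\Big[\sum_{i=n+2}^My_if(y_{i-1},\dots,y_{i-n-1})>\gamma M\Big]\le e^{-\gamma^2M/2}.$$
For large $C_0$, some $y$ avoids all these events, and $n+1\le\gamma M$. Extend this $y$ periodically. Over a period, every cell in $n+1$ variables has average correlation at most $3\gamma$ with the next sign. Its mean squared error is thus at least $1-6\gamma$.

Set $x_t=y_{\lfloor(t+\theta)/T\rfloor}$ with $\theta$ uniform modulo $MT$. This series is stationary, ergodic and periodic, so $x=\mu$. Given $\theta\bmod T$, a cell at horizon $T$ is a cell in the preceding $n+1$ signs of $y$, with no larger weight size. This proves the risk bound.

Two phases at distance $\Delta$ give series that differ at no more than $2\Delta N/T$ of any $N\ge T$ consecutive times. Rounding $\theta$ to within $\delta^2T/8$ gives the codebook. ∎

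**Remarks.** Let $n\to\infty$, with $B$ polynomial in $n$.

1. *The horizon is sharp.* For bounded $H$, the choice $M=\lceil n^P\log^2n\rceil$ forces risk $1-o(1)$. Condition (1) therefore cannot be relaxed by more than a logarithmic factor.

2. *The coefficients of $D$ and $I$ in (2) are sharp.* Let $x$ consist of independent signs with probability $D_0$, be the series of Remark 1 with probability $\rho$, and vanish otherwise. Let $Z$ record the case and, in the second case, the codeword for $\delta=1/\log n$. Then $D\le D_0+o(1)$ and $I\le(\rho P+o(1))\log_2n$. Every cell of bounded width has risk at least $D_0+\rho-o(1)$.

3. *Order saves exponentially many units.* For $P\ge2$, apply Theorem 3 at order one with $M\asymp n^P/\log n$ and $H\asymp n^{P-1}/\log^3n$. These first-order cells have risk $1-o(1)$. By Theorem 1, order $P$ attains any fixed accuracy with bounded width.

## 6. Variance Bound

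The cells above depend on the law of the series. Their performance can be attained without knowing it.

**Theorem 4.** *Let $n=\lceil L/T\rceil$ and $B\ge2$. Consider the cells of order $P$ with $H$ hidden units and weight size at most $B$ that read at most $n$ of their $L$ lags. There is an online forecaster of $x_T,x_{2T},\dots,x_{NT}$ at horizon $T$ whose average squared error, on every sequence in $[-1,1]$, exceeds that of the best such cell by*
$$O\big(H(n+1)^P\log(BLN)/N\big).$$

*Proof.* There are at most $L^n$ choices of lags. As in Theorem 3, the class has a uniform $1/N$-net whose size $K$ satisfies $\ln K=O(H(n+1)^P\log(BLN))$. Each target is known when the next forecast is issued. Squared loss on $[-1,1]$ is $1/8$-exp-concave, so exponential weighting of the net has total regret at most $8\ln K$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Passing to the net costs at most $4/N$ per forecast. ∎

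Taking expectations transfers the risks in Theorems 1 and 2 to this forecaster. No mixing assumption is needed.

## 7. Examples

Let $x_t=g(z_t,\omega_t)$ with $g$ measurable and $|g|\le1$. Here $z_t=S^tz_0$ follows an invertible ergodic measure-preserving map. The process $\omega$ is independent of $z$, stationary, and has trivial past tail. It may be independent noise or a finite-valued measurement of a chaotic K-system.

For the joint process $(z,\omega)$, the trend is $\mu_t=\bar g(z_t)$, where $\bar g$ averages $g$ over $\omega_0$. Approximating $\bar g$ in $L^2$ by Lipschitz or cylinder functions gives the following bounds.

**Polynomial divergence of orbits.** Suppose the state space can be covered by $O(r^{-d})$ balls of radius $r$, and $S^t$ has Lipschitz constant $O(t^\beta)$. Then $\mathcal N(L,\delta)=O_\delta(L^{\beta d})$. Every order $P>\beta d$ reaches the horizons $o(L^{1-\beta d/P})$. This covers unipotent dynamics on compact homogeneous spaces.

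**Chirps.** Let $S(u,v)=(u+a,v+u)$ on the torus, with $a$ irrational. It suffices to know $u$ to precision of order $1/L$ and $v$ to constant precision, so $\mathcal N(L,\delta)=O_\delta(L)$. Order two reaches $o(L^{1/2})$ and order three reaches $o(L^{2/3})$. The series $\cos2\pi v_t$ is uncorrelated, so linear forecasts of it have no skill.

**Symbolic dynamics.** The same horizons hold for every subshift with $O(L)$ words of length $L$. Examples include primitive substitutions and codings of interval exchanges.

## 8. Discussion

At horizon $T$, a cell of order $P$ with $L$ lags can handle about $(L/T)^P$ trajectories. Counting shows that it cannot handle many more in general. Theorem 1 shows that neither the geometry of the trajectories nor the noise lowers this capacity.

Three questions remain open.

- Our lower bound is a worst case for a given $\mathcal N(L,\cdot)$. Suppose instead that $\mathcal N(N,\delta)\le C_\delta N^\alpha$ at every scale $N$, with $\alpha<P$. Theorem 1 and Theorem 3 with $M\asymp T^\alpha$ then only place the horizon exponent between $1-\alpha/P$ and $1-\alpha/(P+\alpha)$.
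- We do not know whether growing width achieves the capacity $H(L/T)^P$ that Theorem 3 permits.
- The lower bound does not cover networks that feed their tensor outputs back. Recurrence may extend the horizon further.

## Appendix A. Theoretical Analysis

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$.

### A.1 From inner products to hidden units

**Lemma 5.** *For every $K\ge1$ and $\varepsilon>0$ there are $H$ and $C$ with the following property. Let $(u_i,v_i)$ be at most $K$ pairs of vector-valued polynomials of degree at most $P$ in the lags. Their coefficients may depend on a random variable $\zeta$ independent of $x$. Suppose that $|u_i|\le K$, that $\mathbb E|v_i|^2\le K$, and that the coefficients of each have total $\ell_1$ norm at most $\Lambda$, where $\Lambda\ge1$. Let $\Phi$ be $K$-Lipschitz with values in $[-1,1]$. Then*
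$$\Phi\big((\mathbb E_\zeta\langle u_i,v_i\rangle)_i\big)$$
*is within $\varepsilon$ in $L^2$ of a cell of order $P$ on the same lags, with $H$ hidden units and weight size at most $C\Lambda$.*

*Proof.* Take $J$ independent copies $(\zeta_l,g_l)$, where $g_l$ is a vector of independent uniform signs. Put $U_{il}=\langle g_l,u_i\rangle$ and $V_{il}=\langle g_l,v_i\rangle$, evaluated at $\zeta_l$. Given $x$, the product $U_{il}V_{il}$ has mean $\mathbb E_\zeta\langle u_i,v_i\rangle$. Its second moment is at most $3\mathbb E|u_i|^2|v_i|^2\le3K^3$. Hence
$$\widetilde\Phi=\Phi\Big(\big(J^{-1}\textstyle\sum_lU_{il}V_{il}\big)_i\Big)$$
approximates the target with mean squared error at most $3K^6/J$. By Chebyshev's inequality, all $U_{il}$ and $V_{il}$ lie in $[-\rho,\rho]$ except with probability at most $2K^3J/\rho^2$. Choose $J$ large and then $\rho$ large.

On this cube, the possible functions $\widetilde\Phi$ are uniformly bounded and uniformly Lipschitz, so they form a totally bounded family. One-hidden-layer networks with a continuous, bounded, nonconstant activation are dense in the continuous functions on a cube (Hornik, 1991). Every $\widetilde\Phi$ is therefore uniformly within $\varepsilon/4$ of a network whose width and weights are bounded in terms of $K$ and $\varepsilon$.

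Affine combinations of the $U_{il}$ and $V_{il}$ are polynomials of degree at most $P$, so the clipped network is a cell. Its mean squared error, averaged over the copies, is at most $\varepsilon^2$. Fix copies that achieve this. ∎

### A.2 Diffuse vectors and causal filters

All objects here depend on an implicit sequence index. Deterministic $N\times N$ matrices $\Gamma$ are *negligible* if $\|\Gamma\|=O(1)$ and $\|\Gamma\|_F^2=o(N)$. Uniformly bounded random vectors $w\in\mathbb R^N$ are *diffuse* if $\mathbb E|\Gamma w|^2\to0$ for every negligible sequence $\Gamma$. Finite sums of diffuse vectors are diffuse.

**Lemma 6.** *Let $y\in\mathbb R^N$ be random, with $|y|\le1$ and $N\to\infty$. Along a subsequence, there are deterministic orthogonal projections $\Pi$ of rank $o(N)$ such that $y-\Pi y$ is diffuse.*

*Proof.* At index $i$, let $h_i(\lambda)$ be the sum of the eigenvalues of $\mathbb Eyy^\top$ that are at most $\lambda/N$. Pass to a subsequence on which $h_i(\lambda)\to h(\lambda)$ for every integer $\lambda$. The function $h$ increases to a limit $h(\infty)\le1$. Choose $\lambda_i\to\infty$ so slowly that $h_i(\lambda_i)\to h(\infty)$.

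Let $\Pi$ be the spectral projection for the eigenvalues above $\lambda_i/N$. Its rank is at most $N/\lambda_i$. For fixed $\lambda$ and large $i$,
$$\mathbb E|\Gamma(y-\Pi y)|^2\le\frac\lambda N\|\Gamma\|_F^2+\|\Gamma\|^2\big(h_i(\lambda_i)-h_i(\lambda)\big).$$
Let $i\to\infty$ and then $\lambda\to\infty$. ∎

**Lemma 7.** *Let $Y\subset\mathbb R^N$ be a subspace of dimension $r=o(N)$, with $N\to\infty$. There are lower triangular matrices $G$ such that $\|G\|\le1$, $\|G|_Y\|\to0$, and $\mathrm{Id}-G$ is negligible.*

*Proof.* Let $\Pi$ project onto $Y$, and put $\lambda=N/(1+r)\to\infty$. Let $G$ be the inverse of the lower triangular Cholesky factor of $\mathrm{Id}+\lambda\Pi$. Then $G^\top G=(\mathrm{Id}+\lambda\Pi)^{-1}$, which gives the first two properties. The diagonal of $G$ is positive, so
$$\frac{\operatorname{tr}G}N\ge(\det G)^{1/N}=(1+\lambda)^{-r/(2N)}\to1 .$$
Thus $\|\mathrm{Id}-G\|_F^2\le2N-2\operatorname{tr}G=o(N)$. ∎

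### A.3 Proof of Theorem 1

It suffices to construct the cells along a subsequence of any sequence satisfying (1), with $H$ and $C$ depending only on $P$ and $\varepsilon$. Fix $m\ge P$ such that $9P\ln(m+1)/m\le\varepsilon/8$.

Choose $\delta\to0$ so slowly that $\mathcal N(L,\delta)=o((L/T)^P)$. We may assume that $T\to\infty$. Indeed, multiplying $T$ by a slowly growing integer preserves this condition, and the forecast will use only times in $[-L+1,-T]$. Also $L/T\to\infty$, because $\mathcal N\ge1$.

Write $u\simeq v$ for $\mathbb E|u-v|^2\to0$. The random vectors in Steps 1–4 are uniformly bounded. Hence $\simeq$ is preserved by tensor products, contractions and matrices of bounded norm.

**Step 1: windows.** Put $n=\lfloor L/(2mT)\rfloor$. For $i\le mn$, choose an integer $t_i$ uniformly and independently from $((2i-2)T,(2i-1)T]$. These times are more than $T$ apart. Group them into consecutive windows $W_1,\dots,W_m$ of $n$ times each.

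Let $\nu=\mathbb E(x_0-\mu_0)^2\le1$, and let $c$ be the nearest word to $(\mu_1,\dots,\mu_L)$ in an optimal codebook. For each $j$,
$$\mathbb E\Big|\frac1n\sum_{t\in W_j}(x_t-\mu_t)^2-\nu\Big|\to0,\qquad \mathbb E\,\frac1n\sum_{t\in W_j}(\mu_t-c_t)^2\to0. \tag{3}$$
The first limit follows from the ergodic theorem on blocks of length $T$, since the random choice of times adds variance $O(1/n)$. The second expectation is at most $L\delta^2/(nT)$. Fix deterministic times for which (3) holds for all $j$.

Define vectors in $\mathbb R^{W_j}$ by
$$\xi_j=\frac{(x_t)_{t\in W_j}}{\sqrt n},\qquad\psi_j=\frac{(\mu_t)_{t\in W_j}}{\sqrt n},\qquad\eta_j=\frac{(x_t-\mathbb E[x_t\mid\mathcal F_{t-T}])_{t\in W_j}}{\sqrt n}.$$
Reverse martingale convergence and (3) give
$$\xi_j\simeq\psi_j+\eta_j,\qquad|\eta_j|^2\simeq\nu. \tag{4}$$
Only (4) and the first limit in (3) use that the process is fixed and ergodic. Both are trivial when $x=\mu$.

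For $A\subset[m]$, write $\xi_A=\bigotimes_{j\in A}\xi_j$, and similarly $\psi_A$ and $\eta_A$. Tensor factors are always placed in window order, and empty products equal 1. For $F\subset[m]$ and bounded $\mathcal T$-measurable vectors $y_a$ indexed by $a\in\prod_{j\in F}W_j$,
$$\mathbb E\Big|\sum_a\eta_F(a)\,y_a\Big|^2\le n^{-|F|}\sum_a\mathbb E|y_a|^2. \tag{5}$$
To see this, note that the entries of the $\eta_j$ are martingale differences along the chosen times, with conditional variances at most $1/n$. Use their orthogonality in the last window of $F$, and induct on $|F|$.

**Step 2: splitting.** For $1\le|A|\le P$, Lemma 6 gives $\psi_A=\Pi_A\psi_A+w_A$, with $w_A$ diffuse and $\mathcal T$-measurable. Put $w_\emptyset=1$ and $\kappa_A=|w_A|^2\le1$. We claim that
$$w_A\simeq0\qquad\text{when }|A|=P. \tag{6}$$
For each codeword $c$, form the tensor $c_A$ in the same way as $\psi_A$. Let $\Pi'$ project onto the span of these tensors and the range of $\Pi_A$. Its rank is $o(n^P)$, so $\Pi'w_A\simeq0$. For the nearest codeword, (3) gives
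$$(\mathrm{Id}-\Pi')w_A=(\mathrm{Id}-\Pi')(\psi_A-c_A)\simeq0 .$$
This proves (6).

For $|A|\le P$, define
$$z_A=\sum_{E\subset A}w_E\otimes\eta_{A\setminus E},\qquad Y_A=\sum_{\emptyset\ne E\subset A}\operatorname{ran}\Pi_E\otimes\bigotimes_{j\in A\setminus E}\mathbb R^{W_j}.$$
The subspace $Y_A$ has dimension $o(n^{|A|})$. By (4), $\xi_A\simeq z_A+y_A$ for a bounded random vector $y_A\in Y_A$.

The vector $z_A$ is diffuse. To check this, let $\Gamma$ be negligible, let $F=A\setminus E$, and put $\Gamma_ay=\Gamma(y\otimes e_a)$ for the standard basis vectors $e_a$ of the factors in $F$. By (5),
$$\mathbb E|\Gamma(w_E\otimes\eta_F)|^2\le\mathbb E|\Gamma'w_E|^2,\qquad\Gamma'=\Big(n^{-|F|}\sum_a\Gamma_a^\top\Gamma_a\Big)^{1/2}.$$
Here $\|\Gamma'\|\le\|\Gamma\|$ and $\|\Gamma'\|_F^2=n^{-|F|}\|\Gamma\|_F^2=o(n^{|E|})$. The right side therefore tends to zero.

**Step 3: causal filtering.** For nonempty $A$, apply Lemma 7 to $Y_A$, ordering the coordinates first by the time in the last window. Call the matrix $G_A$, and put $G_\emptyset=1$. Step 2 gives
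$$a_A:=G_A\xi_A\simeq z_A. \tag{7}$$

Now let $A\subset[j-1]$ with $|A|<P$, and write $Aj=A\cup\{j\}$. Let $G^{\rm diag}$ be the block diagonal part of $G_{Aj}$, with one block $G_t$ for each $t\in W_j$. Since $|x_t|\le1$,
$$|G^{\rm diag}\xi_{Aj}-z_A\otimes\xi_j|^2\le\frac1n\sum_{t\in W_j}|G_t\xi_A-z_A|^2 .$$
The expectation of the right side tends to zero, for two reasons. First, $Y_A\otimes e_t\subset Y_{Aj}$, so $\|G_t|_{Y_A}\|\to0$ uniformly in $t$. Second, the square root of $n^{-1}\sum_t(G_t-\mathrm{Id})^\top(G_t-\mathrm{Id})$ is negligible, and $z_A$ is diffuse. It follows that
$$b_{A,j}:=(G^{\rm diag}-G_{Aj})\,\xi_{Aj}\simeq z_A\otimes\xi_j-z_{Aj}\simeq\sum_{E\subset A}(w_E\otimes\psi_j-w_{Ej})\otimes\eta_{A\setminus E}. \tag{8}$$

The matrix in (8) is strictly block lower triangular. Hence the slice $b_{A,j}(t)$ at $t\in W_j$ is a polynomial of degree at most $P$ in observations at chosen times before $t$. The same holds for $a_A$. Also $|a_A|\le1$ and $|b_{A,j}|\le2$.

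**Step 4: removing the noise.** Contract (7) with itself and with (8) over the windows in $A$. Consider a term indexed by two different subsets $E\ne E'$. It contracts a bounded $\mathcal T$-measurable tensor against $\eta_{E\setminus E'}$ or $\eta_{E'\setminus E}$, for a nonempty index set. By (5), this term is $\simeq0$. Using (4) for the remaining terms gives
$$|a_A|^2\simeq\sum_{E\subset A}\nu^{|A\setminus E|}\kappa_E,\qquad\langle a_A,b_{A,j}\rangle\simeq\sum_{E\subset A}\nu^{|A\setminus E|}(\kappa_E\psi_j-v_{E,j}).$$
Here $v_{E,j}=\langle w_E,w_{Ej}\rangle\in\mathbb R^{W_j}$ satisfies $|v_{E,j}|^2\le\kappa_E\kappa_{Ej}$.

Let $\mathcal E_j$ consist of the subsets of $[j-1]$ of size less than $P$. Define
$$q_j=\sum_{E\in\mathcal E_j}\sum_{A\subset E}(-\nu)^{|E\setminus A|}|a_A|^2,\qquad\pi_j=\sum_{E\in\mathcal E_j}\sum_{A\subset E}(-\nu)^{|E\setminus A|}\langle a_A,b_{A,j}\rangle .$$
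Inclusion–exclusion gives
$$q_j\simeq Q_j:=\sum_{E\in\mathcal E_j}\kappa_E,\qquad\pi_j\simeq Q_j\psi_j-\sum_{E\in\mathcal E_j}v_{E,j}. \tag{9}$$

**Step 5: the forecast.** For $t\in W_j$, put
$$\hat\mu_t=\operatorname{clip}\Big(\frac{\sqrt n\,\pi_j(t)}{\max(q_j,1)}\Big).$$
We have $1=Q_1\le\dots\le Q_{m+1}\le(m+1)^{P}$. By Cauchy–Schwarz and (6),
$$\Big|\sum_{E\in\mathcal E_j}v_{E,j}\Big|^2\le Q_j\sum_{E\in\mathcal E_j}\kappa_{Ej}\simeq Q_j(Q_{j+1}-Q_j).$$
Since $\min(4,u)\le3\ln(1+u)$ for $u\ge0$, (9) yields
$$\frac1n\sum_{t\in W_j}\mathbb E(\hat\mu_t-\mu_t)^2\le3\,\mathbb E\ln\frac{Q_{j+1}}{Q_j}+o(1).$$
The right side telescopes over $j$. The average error over all $mn$ times is therefore at most $3P\ln(m+1)/m+o(1)$.

The average over these times of $\sum_{A\in\mathcal E_j}\mathbb E|\sqrt n\,b_{A,j}(t)|^2$ is at most $4(m+1)^P$. By Markov's inequality, some time $t$ has both this sum and its error at most three times their averages. Far enough along the subsequence, this time satisfies $\mathbb E(\hat\mu_t-\mu_t)^2\le\varepsilon/4$.

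The forecast $\hat\mu_t$ is a function of the inner products $\langle a_A,a_A\rangle$ and $\langle a_A,\sqrt n\,b_{A,j}(t)\rangle$. Their number and the Lipschitz constant of this function are bounded in terms of $m$ and $P$. The coefficients of each vector polynomial have $\ell_1$ norm at most $n^{2P}$. Lemma 5 gives a cell within $\sqrt\varepsilon/2$ of $\hat\mu_t$ in $L^2$. It reads only times in $[1,t-T]$, so stationarity lets us shift $t$ to 0. ∎

### A.4 Proof of Theorem 2

Logarithms are in base 2. We use three properties of the entropy $S(\rho)=-\operatorname{tr}\rho\log\rho$ of a density matrix (Nielsen and Chuang, 2000, Chapters 11–12).

- **Holevo's bound.** The mutual information between a label $t$ and the outcome of any measurement of $\rho_t$ is at most $S(\mathbb E\rho_t)-\mathbb ES(\rho_t)$.
- **Data processing.** If $\rho$ is a function of $b$, then $S(\mathbb E\rho)-\mathbb ES(\mathbb E[\rho\mid Z])\le I(b;Z)$.
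- **Subadditivity.** The entropy of a state on a tensor product is at most the sum of the entropies of its marginals.

Choose a residue class modulo $T$ in $[L]$ on which $\mathbb E\operatorname{Var}(x_t\mid Z)$ averages at most $D$. Split it into consecutive windows $W_1,\dots,W_P$ of $n$ times each.

Fix $0<\gamma<1$, and put $x'=(1-\gamma)x$ and $\beta=1-\mathbb E(x_0')^2$. Given $(x,Z)$, draw independent signs $b_t$ with means $x_t'$ at these times. Then $I(b;Z)\le I$, and $\mathbb E\operatorname{Var}(b_t\mid Z)$ averages at most $D+\beta$.

**Step 1: prediction error creates entropy.** Work in $L^2$ of the law of $b$. For $a\in W_1\times\dots\times W_j$, the product $b_a$ of the corresponding signs is a unit vector. Let $\rho_j$ be the average of the rank-one projections onto these vectors. In particular, $S(\rho_0)=0$.

For $t\in W_j$, let $\rho_{j,t}$ be the same average restricted to tuples ending in $t$. Multiplication by $b_t$ is unitary, so $S(\rho_{j,t})=S(\rho_{j-1})$. Let $V_{<t}$ and $V_{\le t}$ be the spans of the order-$j$ products whose last time is, respectively, less than $t$ and at most $t$. Put
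$$e_t=n^{-(j-1)}\sum_{a\in W_1\times\dots\times W_{j-1}}\operatorname{dist}(b_ab_t,V_{<t})^2 .$$

The mutually orthogonal spaces $V_{\le t}\ominus V_{<t}$, for $t\in W_j$, define a measurement on the range of $\rho_j$. Applied to $\rho_{j,t}$, it returns $t$ with probability $e_t$. For $t$ uniform in $W_j$, Holevo's bound and Fano's inequality give
$$S(\rho_j)-S(\rho_{j-1})\ge\frac{\log n}{n}\sum_{t\in W_j}e_t-1. \tag{10}$$

**Step 2: the oracle limits entropy.** Let $\chi_j=n^{-1/2}(b_t)_{t\in W_j}$ and $\chi=\chi_1\otimes\dots\otimes\chi_P$. The Gram matrix $\mathbb E\chi\chi^\top$ has the same nonzero eigenvalues as $\rho_P$. Data processing and subadditivity give
$$S(\rho_P)\le I+\sum_{j=1}^P\mathbb E\,S\big(\mathbb E[\chi_j\chi_j^\top\mid Z]\big).$$
The top eigenvalue $\lambda$ of $\mathbb E[\chi_j\chi_j^\top\mid Z]$ satisfies
$$\lambda\ge|\mathbb E[\chi_j\mid Z]|^2=1-\frac1n\sum_{t\in W_j}\operatorname{Var}(b_t\mid Z).$$
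The entropy of this matrix is at most $1+(1-\lambda)\log n$. Hence $S(\rho_P)\le I+P+P(D+\beta)\log n$. Summing (10) over $j$ shows that some $j$ and $t\in W_j$ satisfy
$$e_t\le\beta+\Delta,\qquad\Delta:=D+\frac{I/P+2}{\log n}.$$

**Step 3: the forecast.** Let $u(b)=n^{-(j-1)/2}(b_a)_a$, with $a\in W_1\times\dots\times W_{j-1}$. Let $v(b)$ be the coordinatewise orthogonal projection of $b_tu(b)$ onto $V_{<t}$. Both are multilinear polynomials of degree at most $P$ in the signs before $t$. We have $|u|=1$, $\mathbb E|v|^2\le1$, and
$$\mathbb E(b_t-\langle u,v\rangle)^2=\mathbb E\langle u,b_tu-v\rangle^2\le e_t .$$

Put $p(x)=\mathbb E[\langle u,v\rangle\mid x]$. The variable $b_t-x_t'$ has second moment $\beta$ and is orthogonal to all functions of $x$ and the earlier signs. Jensen's inequality therefore gives
$$\mathbb E(x_t'-p)^2\le e_t-\beta\le\Delta .$$

**Step 4: realization by a cell.** Let $\zeta$ be a vector of independent uniform signs. With coordinatewise products, put
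$$y^-=x'+\zeta(1-x'),\qquad y^+=x'+\zeta(1+x').$$
Given $x$, the pairs $(y_i^-,y_i^+)$ are independent. Both entries have mean $x_i'$, and their product has mean 1. The pairs $(b_i,b_i)$ have the same properties, so multilinearity gives
$$p(x)=\mathbb E_\zeta\langle u(y^-),v(y^+)\rangle .$$
For fixed $\zeta$, both vectors are polynomials of degree at most $P$ in $x$, and $|u(y^-)|\le3^P$.

Expand $v$ around $x'$, writing $\partial_F$ for the mixed derivative in a set $F$ of coordinates. Since $(1+x_i')/(1-x_i')\le2/\gamma$,
$$\mathbb E_\zeta|v(y^+)|^2=\sum_F|\partial_Fv(x')|^2\prod_{i\in F}(1+x_i')^2\le\Big(\frac2\gamma\Big)^P\sum_F|\partial_Fv(x')|^2\prod_{i\in F}\big(1-(x_i')^2\big).$$
The last sum equals $\mathbb E[|v(b)|^2\mid x]$. Thus $\mathbb E|v(y^+)|^2\le(2/\gamma)^P$.

Because $1-(x_i')^2\ge\gamma$, the same identity gives a point of the cube at which $\sum_F|\partial_Fv|^2\le\gamma^{-P}$. The expansion of $v$ at that point has at most $(n+1)^{2P}$ coefficients. By Cauchy–Schwarz, the coefficients of $v(y^+)$ as a polynomial in $x$ have $\ell_1$ norm $O_{P,\gamma}(n^P)$. The same bound is immediate for $u(y^-)$.

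Lemma 5, with $\Phi=\operatorname{clip}$, now gives a cell $f$ within $\gamma$ of $\operatorname{clip}(p)$ in $L^2$. Its width depends only on $P$ and $\gamma$. Since $x_t$, $x_t'$, $f$ and $\operatorname{clip}(p)$ all lie in $[-1,1]$,
$$\mathbb E(x_t-f)^2\le\Delta+8\gamma .$$
Take $\gamma\le\varepsilon/8$ and shift $t$ to 0. ∎
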